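\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Perturbation resilience of FISTA]{A short proof of the perturbation
resilience of FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum of a smooth convex function and a non-smooth one is often minimized by
FISTA, whose proximal step can seldom be computed exactly. Reem and De Pierro
estimated the function values of this method in a Hilbert space when an error
vector, subject to an adaptive bound, is added after every step. We give a
short, self-contained proof of their theorem with the same constants. The energy
of the exact method is a convex function of the new iterate, so one comparison
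of secant slopes accounts for the whole effect of an error. The proof uses
neither subdifferential calculus nor the local Lipschitz continuity of convex
functions. It also shows that the backtracking version converges in the function
values even when there is no minimizer. A sign condition missing from the
original statement is supplied, and an example shows that it cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background:}
Regularized inverse problems, among many others, lead to the minimization of
$F=f+g$ over a real Hilbert space, where $f$ and $g$ are convex and only $f$ is
smooth. The method FISTA of Beck and Teboulle \cite{BT}, which builds on
Nesterov's method \cite{Nesterov}, approaches the minimal value at the rate
$O(1/k^2)$. Iteration $k$ calls for the minimizer $p_k$ of an auxiliary
function. Because of numerical errors, or on purpose, one may use a point
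$x_k=p_k+e_k$ instead. Reem and De Pierro \cite[Theorem 3.6]{RD} showed that if
$\|e_k\|\leq s_k/\sigma_k$, where $\sigma_k$ is a weight depending on the
iterates, then the errors merely add $\sum_j s_j$ to the numerator of the usual
estimate.

Their proof, the only one known to us, follows \cite{BT}. It derives a proximal
inequality from the subdifferential sum rule and a Lipschitz estimate from the
boundedness of $F$ on a ball. It then combines two perturbed copies of the
proximal inequality, and carries the terms containing $e_k$ through the
expansion and regrouping of the squares.

Other notions of inexactness are treated in, e.g., \cite{AD,BTB,Salzo,SLB,VSBV}.
A common route, presented concisely by Salzo \cite[Lemmas 3.3--3.4]{Salzo}, is
to prove a perturbed proximal inequality using $\epsilon$-subdifferentials and
then to solve a nonlinear recursion by a discrete Bihari--LaSalle lemma. The
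hypotheses and the estimates in these works differ from those of \cite{RD}. For
the exact method in the absence of minimizers, see \cite{BBW}.

\subsection{Contribution:}
We prove the theorem of Reem and De Pierro without any perturbed proximal
inequality. The proof is the chain \eqref{eq:Chain} of three inequalities, one
each for the error, the proximal step and the extrapolation. The error occurs
only in the first, which says that $\sigma_k$ bounds a secant slope of a convex
function, namely the energy. This takes the place of both the Lipschitz lemma
and the perturbed algebra of \cite{RD}.

The other two inequalities are the known short analysis of exact FISTA, in which
the three-point inequality (see \cite{CT} and \cite[Theorem 10.16]{Beck}) is
applied once, at a convex combination of the previous iterate and a comparison
point; see Tseng \cite{Tseng} and Chambolle and Dossal \cite{CD}. We include
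their proofs. The energy is that of \cite{BT}. Prolonging a segment is the
classical way to estimate a convex function, and it is applied to $F$ in
\cite[Lemma 3.3]{RD}. Our observation is that applying it to the energy as a
whole leaves nothing else to estimate.

The argument also gives convergence of the backtracking version without a
minimizer, and it works under a weaker condition on the errors
(Remark~\ref{rem:Weaker}). The statement printed in \cite{RD} needs two small
corrections, which are explained in Remark~\ref{rem:Statement}.

\subsection{Paper layout:}
Section~\ref{sec:Setting} recalls the setting of \cite{RD}.
Section~\ref{sec:Converge} contains the theorem, its proof and some remarks.
Three routine properties of the parameters are checked in the appendix
(Section~\ref{sec:Appendix}).

\section{Basic assumptions and the perturbed method}\label{sec:Setting}

\subsection{Basic assumptions:}
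Let $H$ be a real Hilbert space. Let $f:H\to\R$ be convex and differentiable,
with a gradient $f'$ having Lipschitz constant $L(f')\geq0$. Let
$g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Put
$F:=f+g$ and $\dom F:=\{x\in H:F(x)<\infty\}$. For $L>0$ let
\[
Q_L(x,y):=f(y)+\langle f'(y),x-y\rangle+\frac L2\|x-y\|^2+g(x).
\]
The function $Q_L(\cdot,y)$ has exactly one minimizer $p_L(y)$, namely the value
of the proximity operator of $g/L$ at $y-f'(y)/L$ \cite[Chapter 12]{BC}. We use
the convention $0\cdot\infty=0$.

\subsection{The accelerated scheme:}
Choose any $x_1,y_2\in H$ and $t_2\geq1$. For $k\geq2$ write
$p_k:=p_{L_k}(y_k)$ and set
\begin{equation}\label{eq:Scheme}
x_k=p_k+e_k,\qquad
t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}{2},\qquad
y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).
\end{equation}
In the \emph{constant step size rule}, $L_k=L$ for all $k\geq1$, where $L>0$ and
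$L\geq L(f')$. In the \emph{backtracking rule}, $L_1>0$ and $\eta>1$ are given,
and $L_k$ is the first number $L$ among
$L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\ldots$ for which
$F(p_L(y_k))\leq Q_L(p_L(y_k),y_k)$. Under either rule (see the appendix):
\begin{enumerate}
\item[(P1)] $F(p_k)\leq Q_{L_k}(p_k,y_k)<\infty$ for $k\geq2$;
\item[(P2)] the sequence $(L_k)$ is nondecreasing and eventually constant;
\item[(P3)] $t_{k+1}(t_{k+1}-1)=t_k^2$ and $t_k\geq k/2$ for $k\geq2$.
\end{enumerate}
We denote by $\tau$ any upper bound of $(L_k)$.

\subsection{The admissible errors:}
Fix $\tilde x\in\dom F$, a positive number $\mu\geq\|\tilde x\|$, a number
$s_1>0$, and numbers $s_k\geq0$ for $k\geq2$. If $F$ is unbounded on the closed
ball $B[x_k,2s_1]$, then we require $e_k=0$. Otherwise, let $m_k<M_k$ be a lower
and an upper bound of $F$ on this ball, let $\Lambda_k:=(M_k-m_k)/s_1$, and
require
\begin{equation}\label{eq:Error}
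\|e_k\|\leq\min\{s_1,\,s_k/\sigma'_k\},
\end{equation}
where
\[
\sigma_k':=2t_k^2\left(\frac{\Lambda_k}{L_k}
+\Big\|x_k-\Big(1-\frac1{t_k}\Big)x_{k-1}\Big\|+2s_1+\frac{\mu}{t_k}\right).
\]
In both cases $F(x_k)$ is finite for $k\geq2$, in the first case by (P1).

This is the least restrictive of the conditions considered in \cite{RD} (see
Remark 2.6 there). The others replace $\sigma'_k$ by
\[
\sigma_k:=2t_k^2\left(\frac{\Lambda_k}{L_k}+\|p_k\|+\|p_{k-1}\|+4s_1
+\frac{\mu}{t_k}\right),\qquad p_1:=x_1,
\]
or by an upper bound of $\sigma_k$. They imply \eqref{eq:Error}, because
$\|x_j\|\leq\|p_j\|+s_1$ for all $j$ and hence $\sigma_k'\leq\sigma_k$.

\section{The convergence theorem}\label{sec:Converge}

Given a comparison point $u\in\dom F$, put $v(x):=F(x)-F(u)$ and
$\kappa:=\max\{1,\|u\|/\mu\}$. For $k\geq2$ let
\[
c_k:=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac{u}{t_k},\qquad
D_k(a,b):=t_k^2\Big(\frac{2}{L_k}v(a)+\|a-b\|^2\Big).
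\]
The energy is $E_k:=D_k(x_k,c_k)$ for $k\geq2$, with the initial value
\[
E_1:=\frac{2}{L_1}t_2(t_2-1)v(x_1)+\|t_2y_2-(t_2-1)x_1-u\|^2.
\]

\begin{lem}\label{lem:Chain}
Let $k\geq2$. If $L_k=L_{k-1}$, or if $u$ minimizes $F$, then
\begin{equation}\label{eq:Chain}
E_k-\kappa s_k\;\leq\;D_k(p_k,c_k)\;\leq\;D_k(c_k,y_k)\;\leq\;E_{k-1}.
\end{equation}
\end{lem}

\begin{proof}
We prove the inequalities from left to right.

\medskip
\noindent{\bf Step 1 (the error):}
We may assume $e_k\neq0$. Let $q_k:=x_k+s_1e_k/\|e_k\|$. Then
$F(q_k)-F(x_k)\leq s_1\Lambda_k$ and $\|q_k-c_k\|\leq\|x_k-c_k\|+s_1$. The
points $p_k,x_k,q_k$ lie on a line in this order, and $D_k(\cdot,c_k)$ is
convex. Hence
\begin{align*}
\frac{D_k(x_k,c_k)-D_k(p_k,c_k)}{\|e_k\|}
&\leq\frac{D_k(q_k,c_k)-D_k(x_k,c_k)}{s_1}\\
&\leq2t_k^2\Big(\frac{\Lambda_k}{L_k}+\|x_k-c_k\|+\frac{s_1}2\Big)
\leq\kappa\sigma_k',
\end{align*}
where the last inequality uses the definition of $c_k$ and
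$\|u\|\leq\kappa\mu$. Now multiply by $\|e_k\|$ and use \eqref{eq:Error}.

\medskip
\noindent{\bf Step 2 (the proximal step):}
We may assume $F(c_k)<\infty$. The function $Q:=Q_{L_k}(\cdot,y_k)$ is the sum
of $\frac{L_k}2\|\cdot\|^2$ and a convex function, and $p_k$ minimizes it. Thus,
for $0<\lambda<1$,
\[
0\leq\frac{Q(p_k+\lambda(c_k-p_k))-Q(p_k)}{\lambda}
\leq Q(c_k)-Q(p_k)-(1-\lambda)\frac{L_k}2\|p_k-c_k\|^2.
\]
Letting $\lambda\to0$, and using (P1) on the left and the convexity of $f$ on
the right, we get
\[
F(p_k)+\frac{L_k}2\|p_k-c_k\|^2\leq Q(c_k)\leq F(c_k)+\frac{L_k}2\|c_k-y_k\|^2.
\]
Now subtract $F(u)$ and multiply by $2t_k^2/L_k$.

\medskip
\noindent{\bf Step 3 (the extrapolation):}
Convexity gives $v(c_k)\leq(1-1/t_k)v(x_{k-1})$. Moreover,
$v(x_{k-1})/L_k\leq v(x_{k-1})/L_{k-1}$, since either $L_k=L_{k-1}$, or $v\geq0$
and (P2) applies. Therefore
\[
D_k(c_k,y_k)\leq\frac{2}{L_{k-1}}t_k(t_k-1)v(x_{k-1})
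+\|t_ky_k-(t_k-1)x_{k-1}-u\|^2.
\]
The right-hand side is $E_{k-1}$. For $k=2$ this is the definition. For $k\geq3$
it holds because $t_k(t_k-1)=t_{k-1}^2$ and, by \eqref{eq:Scheme},
\[
t_ky_k-(t_k-1)x_{k-1}-u=t_{k-1}x_{k-1}-(t_{k-1}-1)x_{k-2}-u
=t_{k-1}(x_{k-1}-c_{k-1}).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:Main}
In the setting of Section~\ref{sec:Setting}, define for $k\geq2$
\[
N_k:=\frac2{L_1}t_2(t_2-1)\big(F(x_1)-F(\tilde x)\big)
+\|t_2y_2-(t_2-1)x_1-\tilde x\|^2+\sum_{j=2}^ks_j.
\]
\begin{enumerate}
\item[(a)] Suppose that the constant step size rule is used, or that the
backtracking rule is used and $\tilde x$ minimizes $F$. Then for all $k\geq2$
\begin{equation}\label{eq:Sharp}
F(x_k)-F(\tilde x)\leq\frac{L_kN_k}{2t_k^2}.
\end{equation}
If $N_k\geq0$, which is automatic when $\tilde x$ minimizes $F$ or $t_2=1$, then
\begin{equation}\label{eq:Rate}
F(x_k)-F(\tilde x)\leq\frac{2\tau N_k}{k^2}.
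\end{equation}
\item[(b)] If $k^{-2}\sum_{j=2}^ks_j\to0$, then under either rule
$F(x_k)\to\inf_HF$. The infimum need not be attained, and it may be $-\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $u=\tilde x$, so that $\kappa=1$. Lemma~\ref{lem:Chain} applies at
every step, and hence
\[
\frac{2t_k^2}{L_k}v(x_k)\leq E_k\leq E_1+\sum_{j=2}^ks_j=N_k.
\]
This is \eqref{eq:Sharp}, and \eqref{eq:Rate} follows from $L_k\leq\tau$ and
$t_k\geq k/2$.

(b) By (P2), there is $K\geq2$ such that $L_k=L_K$ for all $k\geq K$. Take any
$u\in\dom F$. Then $E_K$ is finite and Lemma~\ref{lem:Chain} applies for all
$k>K$. For these $k$,
\[
F(x_k)-F(u)\leq\frac{L_kE_k}{2t_k^2}
\leq\frac{2\tau}{k^2}\Big(|E_K|+\kappa\sum_{j=2}^ks_j\Big),
\]
and the right-hand side tends to $0$. Thus $\limsup_kF(x_k)\leq F(u)$ for every
$u\in\dom F$, which proves (b).
\end{proof}

\begin{remark}\label{rem:Statement}
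Theorem~\ref{thm:Main} is \cite[Theorem 3.6]{RD}, with our $k$ standing for
$k+1$ there. The two cases singled out in that theorem ($F$ bounded on bounded
sets, and $e_k=0$ for all $k$) are included in Section~\ref{sec:Setting}. The
statements differ in three respects.
\begin{enumerate}
\item[(i)] The estimate in \cite{RD} is printed with $t_1$ in place of $t_2$.
This is a misprint: $t_1$ is not defined, and the proof there arrives at $t_2$.

\item[(ii)] In \cite{RD}, \eqref{eq:Rate} is asserted without the condition
$N_k\geq0$. It is deduced from \eqref{eq:Sharp} in Step 7 of the proof, but this
deduction needs the condition, and without it \eqref{eq:Rate} can be false. For
example, let $H=\R$, $f(x)=x^2/2$, $g=0$, $L=\tau=1$, and $e_k=s_k=0$ for
$k\geq2$. Take $x_1=0$, $y_2=1$, $t_2=2$ and $\tilde x=2$. Then $x_2=0$ and
$N_2=-8$, so \eqref{eq:Rate} with $k=2$ would read $-2\leq-4$. The rate of
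convergence is not affected, since \eqref{eq:Sharp} gives $F(x_k)<F(\tilde x)$
whenever $N_k<0$.

\item[(iii)] For the backtracking rule, part (b) is obtained in \cite{RD} only
when $F$ has a minimizer.
\end{enumerate}
Note also that in (b) the comparison point ranges over $\dom F$, whereas the
errors were chosen for one fixed $\mu$. The factor $\kappa$ takes care of this
point, which is not addressed in Step 8 of the proof in \cite{RD}.
\end{remark}

\begin{remark}\label{rem:Weaker}
Step 1 uses the bounds on $F$ only at $x_k$ and $q_k$, and it does not use
$\|e_k\|\leq s_1$. Consequently, Theorem~\ref{thm:Main} holds with the same proof
if, whenever $e_k\neq0$, we assume only that $F(q_k)<\infty$ and
$\sigma_k'\|e_k\|\leq s_k$, where now
\[
\Lambda_k:=\max\{F(q_k)-F(x_k),0\}/s_1.
\]
Here $F(x_k)$ is finite because $x_k$ lies between $p_k$ and $q_k$. In this form
the theorem allows nonzero errors even when $F$ is bounded on no ball, for
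instance when $g$ is the indicator function of a closed hyperplane and the
errors are parallel to it.
\end{remark}

\section{Appendix}\label{sec:Appendix}

We verify the standard facts (P1)--(P3). For all $x,y\in H$,
\begin{align*}
f(x)-f(y)-\langle f'(y),x-y\rangle
&=\int_0^1\langle f'(y+r(x-y))-f'(y),x-y\rangle\,dr\\
&\leq\frac{L(f')}{2}\|x-y\|^2.
\end{align*}
Thus $F\leq Q_L(\cdot,y)$ whenever $L\geq L(f')$. It follows that the
backtracking search terminates and that the first inequality in (P1) holds under
both rules. The second holds because $g$ is proper and $p_k$ minimizes
$Q_{L_k}(\cdot,y_k)$. Each change of $L_k$ multiplies it by at least $\eta>1$,
and no change occurs once $L_k\geq L(f')$. This proves (P2). Finally,
\eqref{eq:Scheme} gives $(2t_{k+1}-1)^2=1+4t_k^2$ and $t_{k+1}\geq t_k+1/2$.
Since $t_2\geq1$, (P3) follows.

\end{document}
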